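\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\CP}{\mathcal P}
\newcommand{\CX}{\mathcal X}
\newcommand{\BN}{\mathbb N}
\newcommand{\BR}{\mathbb R}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{exam}{Example}

\title{\textsc{Residual services from packet curves}\\ A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Farhi and Gaujal that derives
residual service curves from packet curves, for flows that arrive in
whole packets at a non pre-emptive server with a strict service curve.
The proof counts the packets completed in a backlog period. It needs
no decomposition of the output, no sub-additivity, and no inversion of
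packet operators. First we obtain the three conclusions of the
theorem, with the original curves, under the authors' convention that
a minimum packet curve equals $1$ at the maximum packet length. A
weaker condition is in fact enough. Then we show that the theorem can
fail if the convention is simply dropped. We characterize the minimum
packet curves for which it holds whatever the number of flows, and the
same proof covers all of them.
\end{abstract}

\textbf{Keywords} Network Calculus, Packet Curves, Non Pre-emptive
Service, Wormhole Routing.

\section*{Introduction}

This article deals with the service left to each flow at a server that
transmits one packet at a time, such as an output port of a wormhole
switch. In \emph{network calculus}~\cite{Cha00,BT01}, the capacity of
a server is measured in data, whereas a discipline like round-robin
shares out packets. Farhi and Gaujal~\cite{FG10} introduced
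\emph{packet curves} to convert between the two units. Their main
result~\cite[Theorem~3]{FG10} turns the data service of the aggregate
into a packet service, projects it on each flow, and converts the
result back into data. The first conversion is made by a closure
$\pi^\star$ of the minimum $\pi$ of the flows' minimum packet curves.

The proof in~\cite{FG10} cuts the merged output into runs belonging to
a single flow, bounds each run, and recombines the bounds by
sub-additivity of $\pi^\star$. A separate proposition on inverses of
packet operators gives the conversion back to data. We replace this by
one observation: if packets have length at most $L$, then a period in
which $m$ packets are completed carries less than $(m+1)L$ units of
data. A short induction compares $\pi^\star$ with $\lfloor
x/L\rfloor$, and the conversion back to data is read off the
definition of a pseudo-inverse. This also avoids a gap in the
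recombination of the runs, which we point out after the proof.

The ingredients are elementary and have precedents. The curve $\lfloor
x/L^{\max}\rfloor$ is stated in~\cite{FG10}, without proof, as the
value of $\pi^\star$ for particular curves. Bounding data by a number
of packets times a maximum length, and concluding with a
pseudo-inverse, is usual in the analysis of round-robin schedulers;
see~\cite{TLB20} and~\cite[Section~10.1]{Lie17}. Packet curves are
close to the scaling curves of Fidler and Schmitt~\cite{FS06}, and
were developed further in~\cite{BFG12,BR16}. Another short aggregation
argument, which we recall from that later work, adds the inequalities
of the individual flows and yields the ordinary min-plus convolution
of their curves. It does not give the theorem considered here: for two
flows with curve $\lfloor x/2\rfloor$, the convolution vanishes at
$x=2$, while $\pi^\star(2)=1$.

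One hypothesis needs care. Section~3.2 of~\cite{FG10} normalizes a
minimum packet curve by $\pi(l^{\max})=1$, but the theorem does not
repeat this, and it is false for arbitrary curves
(Example~\ref{counter}). Our Theorem~\ref{main} contains the theorem
of~\cite{FG10} under that convention, and gives a valid version for
arbitrary curves. Its proof uses only Proposition~\ref{closure}. The
last subsection shows that no larger conversion curve depending on
$\pi$ alone is valid for all numbers of flows.

\section{Network calculus}

Time is discrete, $t\in\BN=\{0,1,\ldots\}$, as in~\cite{FG10}. Amounts
of data are real. A \emph{curve} is a non decreasing function with
values in $[0,+\infty]$, and $\oplus$ is the pointwise minimum. A flow
is described by its cumulative input $A$ and output $\bar A\leq A$,
both non decreasing and zero at time $0$. An interval $(s,t]$ is a
\emph{backlog period} of $A$ if $\bar A<A$ throughout it.

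A curve $\omega$ with $\omega(0)=0$ is
\begin{itemize}
  \item a \emph{minimum} service curve for $A$ if for every $t$ there
    is $s\leq t$ such that $\bar A(t)-A(s)\geq\omega(t-s)$;
  \item a \emph{strict} service curve for $A$ if
    $\bar A(t)-\bar A(s)\geq\omega(t-s)$ for every backlog period
    $(s,t]$.
\end{itemize}
The left pseudo-inverse of a curve $f$ is\footnote{The inequality is
misprinted in the definition given in~\cite{FG10}. We take the meaning
used in the rest of that paper, where $\CP^{-1}_-(k)$ is the total
length of the first $k$ packets.} $f^{-1}_-(p)=\inf\{x\geq0 \mid
f(x)\geq p\}$, with $\inf\emptyset=+\infty$. In particular,
\begin{equation}\label{inverse}
  f(x)\geq p \quad\Longrightarrow\quad x\geq f^{-1}_-(p).
\end{equation}

\section{Packetization}

The notions of this section come from~\cite{FG10}.

\subsection{Packet operators}

The data of a flow is cut into packets at \emph{boundaries}
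$0=a_0<a_1<a_2<\cdots$, with $a_k\to\infty$. The \emph{packet
operator} $\CP(x)=\max\{k\mid a_k\leq x\}$ counts the complete packets
among the first $x$ units of data. Each flow is served in its own
order of arrival, so its input and output \emph{packet flows} are
$P=\CP\circ A$ and $\bar P=\CP\circ\bar A$. The flow \emph{arrives in
packets} if every $A(t)$ is a boundary. The output $\bar A(t)$ need
not be a boundary.

Service curves for $P$ are defined by the inequalities above, with
$P,\bar P$ in place of $A,\bar A$. In the strict case, the backlog
periods are still those of the data flow $A$.

\subsection{Packet curves}

\begin{defi}
  Curves $\pi$ and $\Pi$ are, respectively, \emph{minimum} and
  \emph{maximum packet curves} for $\CP$ when
  $$\pi(v-u)\leq\CP(v)-\CP(u)\leq\Pi(v-u),\qquad 0\leq u\leq v.$$
\end{defi}

\begin{exam}\label{alternate}
  Let the packet lengths be $2,1,2,1,\ldots$ Every interval $(u,u+2]$
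  contains a boundary, and every interval $(u,u+3]$ contains exactly
  two. Hence both $\lfloor x/2\rfloor$ and $2\lfloor x/3\rfloor$ are
  minimum packet curves. Only the first equals $1$ at the maximum
  packet length.
\end{exam}

\section{Non pre-emptive service}

Let flows $A_1,\ldots,A_n$ arrive in packets at a common server. Flow
$i$ has packet operator $\CP_i$, packet flow $P_i$, and minimum and
maximum packet curves $\pi_i$ and $\Pi_i$. We write $A,\bar A,P,\bar
P$ for the sums over $i$ of $A_i,\bar A_i,P_i,\bar P_i$. The server is
\emph{non pre-emptive}: at any time, at most one packet is partly
served. Set
$$\pi=\bigoplus_{i=1}^n\pi_i,\qquad
  L=\inf\{x\mid\pi(x)>0\},\qquad L_1=\pi^{-1}_-(1)\geq L.$$
\emph{Every packet has length at most $L$.} Indeed, if a packet of
flow $i$ starts at $a$ and has length $\ell$, then
$\pi(x)\leq\CP_i(a+x)-\CP_i(a)=0$ for all $x<\ell$. In particular
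$L>0$. We read $x/\infty$ as $0$.

We say that $\pi$ is \emph{normalized} if $\pi(L_1)\leq1$ or
$L_1=\infty$. This holds as soon as $\pi$ takes the value $1$, and
also when $\pi$ is continuous. It therefore follows from the
convention $\pi_i(l_i^{\max})=1$ of~\cite{FG10}, which gives
$\pi(\max_i l_i^{\max})=1$.

The closure $\pi^\star$ of~\cite{FG10} is defined as follows. For a
curve $f$, let $\CX_f$ be the set of finite values $f^{-1}_-(k)$,
$k\in\BN$. Put
$$(f\star g)(x)=\min_{y\in\CX_f,\;y\leq x'}\,[f(y)+g(x'-y)],
  \qquad x'=\max\big((\CX_f+\CX_g)\cap[0,x]\big).$$
Let $\pi^0$ be $0$ at $0$ and $+\infty$ elsewhere, let
$\pi^{k+1}=\pi\star\pi^k$, and let
$\pi^\star=\bigoplus_{k\geq0}\pi^k$.\footnote{These objects are well
defined, and $\pi^k$ is a curve below $\pi$ for $k\geq1$. First,
$\CX_{\pi^0}=\{0\}$ and $\pi^1(x)=\pi(x')$. Next, if $g\leq\pi$ is a
curve, then $\CX_\pi$ and $\CX_g$ are locally finite, and $(\pi\star
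g)(x)=\min_{y\in\CX_\pi}[\pi(y)+g((x'-y)^+)]$, since a term with
$y>x'$ is no smaller than the term $y=0$. This expression is non
decreasing in $x$ and at most $g(x)$.} We need only an upper bound on
it.

\begin{prop}\label{closure}
  If $\pi$ is normalized, then
  $\pi^\star(x)\leq\lfloor x/L_1\rfloor\leq\lfloor x/L\rfloor$ for all
  $x\geq0$.
\end{prop}

\begin{proof}
We show by induction on $k\geq1$ that $\pi^k(x)\leq k-1$ whenever
$x<kL_1$. Taking $k=\lfloor x/L_1\rfloor+1$ then gives the claim.

For $k=1$, the only point of $\CX_\pi+\CX_{\pi^0}=\CX_\pi$ below $L_1$
is $0$, so $x'=0$ and $\pi^1(x)=0$. Now let $x<(k+1)L_1$. In the
minimum defining $(\pi\star\pi^k)(x)$, choose $y=0$ if $x'<L_1$, and
$y=L_1$ otherwise. Then $\pi(y)\leq1$ and $x'-y<kL_1$, so
$\pi^{k+1}(x)\leq1+(k-1)$.
\end{proof}

\subsection*{Service projectors}

As in~\cite{FG10}, the service discipline enters the theorem only
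through what it guarantees in numbers of packets.

\begin{defi}\label{projector}
  A \emph{service projector} on flow $i$ is a map $R_i$ that sends
  every strict service curve for $P$ to a service curve for $P_i$. Its
  \emph{type}, minimum or strict, is that of the curves it returns.
\end{defi}

Theorem~3 of~\cite{FG10}, where $R_i(\beta)$ is written
$R_i\circ\beta$, is the case $\varphi=\pi^\star$ of the next
statement.

\begin{theo}\label{main}
  Let $A_1,\ldots,A_n$ arrive in packets at a non pre-emptive server,
  as above, with service projectors $R_i$, and let $\omega$ be a
  strict service curve for $A$. Let $\varphi$ be any curve such that
  $\varphi(x)\leq\lfloor x/L\rfloor$ for all $x\geq 0$. Then:
  \begin{enumerate}
    \item $\varphi\circ\omega$ is a strict service curve for $P$;
    \item $R_i(\varphi\circ\omega)$ is a service curve for $P_i$, of
      the type of $R_i$;
    \item $(\Pi_i)^{-1}_-\circ R_i(\varphi\circ\omega)$ is a service
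      curve for $A_i$, of the same type.
  \end{enumerate}
  If $\pi$ is normalized, one may take
  $\varphi=\left(\bigoplus_{i=1}^n\pi_i\right)^\star$.
\end{theo}

\begin{proof}
The last sentence is Proposition~\ref{closure}.
\begin{enumerate}
  \item We may assume $L<\infty$, since otherwise $\varphi=0$. Let
    $(s,t]$ be a backlog period of $A$, and let $m=\bar P(t)-\bar
    P(s)$. The data served in $(s,t]$ belongs to the $m$ packets
    completed in it, and to at most one packet that is unfinished at
    time $t$. Hence
    $$\omega(t-s)\leq\bar A(t)-\bar A(s)<(m+1)L,$$
    and so $\varphi(\omega(t-s))\leq\lfloor\omega(t-s)/L\rfloor\leq m$.
  \item This is Definition~\ref{projector}, applied to item~1.
  \item Write $\beta=R_i(\varphi\circ\omega)$. In the strict case, let
    $(s,t]$ be a backlog period of $A_i$ and put $u=\bar A_i(s)$. In
    the minimum case, fix $t$, take the time $s$ provided by item~2,
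    and put $u=A_i(s)$. With $v=\bar A_i(t)$, item~2 gives in both
    cases
    $$\CP_i(v)-\CP_i(u)\geq\beta(t-s)\geq0.$$
    Moreover $v\geq u$. In the strict case this is because $\bar A_i$
    is non decreasing. In the minimum case $u$ is a boundary, so $v<u$
    would force $\CP_i(v)<\CP_i(u)$. Therefore
    $\Pi_i(v-u)\geq\beta(t-s)$, and~(\ref{inverse}) yields
    $v-u\geq(\Pi_i)^{-1}_-(\beta(t-s))$, as required. \qedhere
\end{enumerate}
\end{proof}

Counting over the whole period, rather than run by run, also matters
for correctness. The proof of~\cite[Proposition~4]{FG10} applies
sub-additivity of $\pi^\star$ to the lengths of the runs, although
that property is asserted there only on a discrete set of lengths. For
$\pi(x)=\pi^\star(x)=\lfloor x/2\rfloor$ and two runs of length $1$,
the step would read $0+0\geq1$. The argument above rounds only once.

\subsection{Curves that are not normalized}

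This subsection is not needed for Theorem~\ref{main}. It shows that
the condition on $\varphi$ cannot be relaxed when the number of flows
is arbitrary.

\begin{prop}\label{converse}
  Let $\pi\not\equiv0$ be a minimum packet curve for some packet
  operator, and let $L=\inf\{x\mid\pi(x)>0\}$. Suppose that a curve
  $\varphi$ satisfies $\varphi(x)>\lfloor x/L\rfloor$ at some $x>0$.
  Then item~1 of Theorem~\ref{main} fails for some non pre-emptive
  server with $n=\lfloor x/L\rfloor+1$ flows, all with minimum packet
  curve $\pi$.
\end{prop}

\begin{proof}
Choose $\ell$ with $x/n<\ell<L$, and set $c=L/(L-\ell)$. Let $(a_k)$
be the boundaries of an operator that admits $\pi$. Give each of the
$n$ flows the boundaries
$$0,\quad \ell,\quad \ell+a_1/c,\quad \ell+a_2/c,\quad\ldots$$
To see that $\pi$ is still a minimum packet curve, take an interval
$(u,u+w]$. If $w<L$, then $\pi(w)=0$. If $w\geq L$, the part of the
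interval beyond $\ell$ has length at least $w-\ell\geq w/c$, so it
contains at least $\pi(w)$ boundaries.

Let each flow bring its first packet at time $1$, and nothing more.
Serve these packets one after the other, with $\bar
A(t)=\min(xt,n\ell)$. Then $\omega(t)=xt$ is a strict service curve.
Since $x<n\ell$, the interval $(0,1]$ is a backlog period, and
$\bar P(1)-\bar P(0)\leq n-1<\varphi(\omega(1))$.
\end{proof}

Thus, for a given $\pi$, the conclusions of~\cite[Theorem~3]{FG10}
hold for all systems with $\bigoplus_i\pi_i=\pi$ if and only if
$\pi^\star(x)\leq\lfloor x/L\rfloor$ for all $x$. (This inequality is
automatic at $x=0$, and when $\pi\equiv0$.) In every such case,
normalized or not, Theorem~\ref{main} proves them. The following
example shows that the inequality can fail.

\begin{exam}\label{counter}
  Take three flows as in Example~\ref{alternate}, with
  $\pi_i(x)=2\lfloor x/3\rfloor$. Here $L=L_1=3$ and $\pi(3)=2$, so
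  $\pi$ is not normalized. We have $\CX_\pi=3\BN$ and
  $\pi^1=\pi\star\pi=\pi$, hence $\pi^\star=\pi$.

  Let each flow bring two packets at time $1$. Serve them by
  round-robin with $\bar A(t)=\min(2t,9)$, so that $\omega(t)=2t$ is a
  strict service curve. During the backlog period $(0,3]$, the server
  completes exactly the three packets of length $2$, whereas
  $\pi^\star(\omega(3))=4$. With the normalized curves $\pi_i(x)=\lfloor
  x/2\rfloor$ for the same flows, Theorem~\ref{main} guarantees $3$
  packets, which is the exact number.
\end{exam}

\end{document}
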